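# Maximum a posteriori solutions with Besov priors are optimal in every norm under a two-sided smoothing condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear ill-posed problems with Gaussian white noise in which the unknown is drawn from a Besov prior with exponent $1\le p\le 2$ and the operator satisfies a two-sided smoothing condition. We show that the maximum a posteriori solution, that is, Tikhonov regularization with the sparsity penalty of the prior, is optimal up to a constant in all lower semicontinuous seminorms at once. The tail of its error is dominated by that of any other reconstruction method, and hence so is its Ky Fan distance to the unknown. The constant depends only on $p$ and on the ratio of the two bounds in the smoothing condition. The main tool is a dimension-free logarithmic Sobolev inequality for the law of the error. Exact orders of convergence in $L_2$ and $L_\infty$ follow. For $p<2$ the result cannot be lifted from deterministic estimates in Besov norms: if the coefficients of the unknown are replaced by their moduli, the same method can diverge.

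## 1 Introduction

We are concerned with recovering a random element $X$ of a Hilbert space from data

$$y^\sigma=AX+\sigma\mathcal E, \tag{1}$$

where $A$ is a bounded linear operator and $\mathcal E$ is Gaussian white noise. If $X$ follows a Besov prior [16], the maximum a posteriori (MAP) solution minimizes a Tikhonov functional with a weighted $\ell_p$ penalty and can be computed by iterative thresholding [9]. Gerth and Ramlau [12] measured its distance to $X$ in the Ky Fan metric. Under a two-sided smoothing condition on $A$ they obtained upper bounds by lifting the deterministic estimates of [9], a technique developed further in [11]. Their analysis keeps the discretization fixed and lets the prior concentrate as $\sigma\to0$. For a fixed prior they do not expect convergence [12, Remark 5.9].

Since $X$ is random in this model, each norm has a smallest Ky Fan error that any method can achieve. We ask how far the MAP solution is from it. For $p=2$ the posterior is Gaussian, and its mode is optimal in every norm by Anderson's inequality. For $p<2$ the posterior is not symmetric, the best method depends on the norm, and the mode has no evident reason to compete with it.

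The closest results are of two kinds. Burger and Lucka [8] and Pereyra [22] proved that the MAP solution is the Bayes estimator for a Bregman loss built from the posterior, which gives no comparison in a prescribed norm. Its meaning in infinite dimensions was clarified in [1, 14]. On the other hand, convergence rates under white noise are known for a fixed unknown in a smoothness class [3, 7, 15, 21, 24], and many are minimax optimal. They concern particular losses, such as the residual, a Bregman distance, or norms tied to the penalty and the operator. For penalties that are infinite at the unknown, as is the case here in infinite dimensions, the losses in [21] come from interpolation between the penalty space and a negative Sobolev space. Coefficientwise bounds for $\ell_1$ penalties typically need incoherence of the operator [20].

We prove the following (Theorem 5.7). Let $1\le p\le2$, let $X$ be drawn from the prior, and let $A$ satisfy the two-sided condition (3) below with ratio $\kappa$. Then there is $C=C(p,\kappa)$ such that

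$$\mathbb P(\|x^{\rm MAP}-X\|_*>Ct)\le C\,\mathbb P(\|\tilde x-X\|_*>t)$$

for all $t>0$, all $\sigma>0$, every lower semicontinuous seminorm $\|\cdot\|_*$ and every reconstruction method $\tilde x$. No diagonal structure, locality or incoherence of $A$ is assumed, and the constant is independent of the discretization. In particular, a fixed prior gives convergence of optimal order. To our knowledge no comparison of this kind was available for $p<2$.

The paper is organized as follows. Section 2 fixes the model. Section 3 bounds the error of all methods from below by that of an oracle. Section 4 contains the logarithmic Sobolev inequality, and Section 5 uses it to bound the MAP error by the same oracle. Rates are computed in Section 6. The example in Section 7 shows that the random signs of the coefficients are essential.

## 2 Statement of the problem

Let $\mathcal X,\mathcal Y$ be real separable Hilbert spaces and $\{\psi_\lambda:\lambda\in\Lambda\}$ a finite or countable orthonormal basis of $\mathcal X$. We write $h_\lambda=\langle h,\psi_\lambda\rangle$. Fix $1\le p\le2$. The unknown is

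$$X=\sum_\lambda b_\lambda\xi_\lambda\psi_\lambda,\qquad b_\lambda>0,\quad \sum_\lambda b_\lambda^2<\infty, \tag{2}$$

where the $\xi_\lambda$ are independent with density proportional to $\exp(-|t|^p/p)$. We assume that there are $a_\lambda>0$ and $\kappa\ge1$ with

$$\sum_\lambda a_\lambda^2h_\lambda^2\le\|Ah\|^2\le\kappa^2\sum_\lambda a_\lambda^2h_\lambda^2\qquad(h\in\mathcal X). \tag{3}$$

For wavelets, $b_\lambda\propto2^{-\varsigma|\lambda|}$ gives the Besov prior and $a_\lambda\propto2^{-\beta|\lambda|}$ gives the smoothing condition (38) of [12]. The noise in (1) is independent of $X$. The case $\dim\mathcal X=n$, $\mathcal Y=\mathbb R^m$ is the computational model of [12]. There (3) is imposed on the discretized operator and forces $m\ge n$.

For $\alpha>0$ let $x_\alpha$ minimize

$$\frac{\|Ah\|^2}{2\sigma^2}-\frac1{\sigma^2}\sum_\lambda h_\lambda\langle y^\sigma,A\psi_\lambda\rangle+\frac\alpha p\sum_\lambda\Big|\frac{h_\lambda}{b_\lambda}\Big|^p \tag{4}$$

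over all $h$ for which the last sum is finite. If $\dim\mathcal Y<\infty$, the first two terms equal $\|Ah-y^\sigma\|^2/(2\sigma^2)$ up to a constant. The MAP solution is $x_1$.

Throughout, $C$ and $c$ denote positive constants that may change from line to line and, in Sections 2–5, depend only on $p,\kappa,\alpha$. We write $|\cdot|$ for the $\ell_2$ norm and $\|\cdot\|_q$ for the norm of $L_q(\mathbb P)$.

It is convenient to measure coefficients in units of the noise. Put

$$\nu_\lambda=\frac{a_\lambda b_\lambda}{\sigma},\quad u_\lambda=\nu_\lambda\xi_\lambda,\quad Q_{\lambda\mu}=\frac{\langle A\psi_\lambda,A\psi_\mu\rangle}{a_\lambda a_\mu},\quad \eta_\lambda=\frac{\langle\mathcal E,A\psi_\lambda\rangle}{a_\lambda},\quad V_\lambda(t)=\frac\alpha p\Big|\frac t{\nu_\lambda}\Big|^p .$$

Then $\nu\in\ell_2$, $\mathrm{Id}\le Q\le\kappa^2\mathrm{Id}$, and $\eta$ is centered Gaussian with covariance $Q$. In the variables $w_\lambda=a_\lambda h_\lambda/\sigma$, the functional (4) is

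$$\mathcal T(w)=\tfrac12\langle Qw,w\rangle-\langle Qu,w\rangle-\sum_\lambda\eta_\lambda w_\lambda+\sum_\lambda V_\lambda(w_\lambda).$$

**Lemma 2.1.** *Almost surely $\mathcal T$ has a unique minimizer $\hat u$. Let $P_n$ be the projections onto finite sets $\Lambda_n\uparrow\Lambda$, and let $\hat u^{n}$ be the minimizer for the finite problem given by $P_nQP_n$, $P_nu$ and $P_n\eta$. Then $\hat u^n\to\hat u$ in $\ell_2$ almost surely.*

*Proof.* Write $w_\lambda=\nu_\lambda x_\lambda$ with $x\in\ell_p\subset\ell_2$. Almost surely $u$ and $(\nu_\lambda\eta_\lambda)$ lie in $\ell_2$. Outside a finite set, the latter sequence has norm at most $\alpha/(2p)$, so this part of the linear term is bounded by $\frac\alpha{2p}(1+\sum|x_\lambda|^p)$. The remaining linear terms are absorbed by the quadratic one. Thus $\mathcal T$ is coercive, strictly convex and lower semicontinuous as a function of $x\in\ell_2$, which gives the first claim.

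The vector $\hat u^n$ minimizes $\mathcal T(w)+\langle Q(u-P_nu),w\rangle$ over the range of $P_n$. By strong convexity,

$$\tfrac12|\hat u^n-\hat u|^2\le\mathcal T(\hat u^n)-\mathcal T(\hat u)\le\mathcal T(P_n\hat u)-\mathcal T(\hat u)+\kappa^2|u-P_nu|\,|\hat u^n-P_n\hat u|.$$

Since $\mathcal T(P_n\hat u)\to\mathcal T(\hat u)$ and $P_nu\to u$, the second claim follows. □

For finite $\Lambda$, the normalized error $e=\hat u-u$ is the unique solution of

$$\eta_i-(Qe)_i\in\partial V_i(u_i+e_i)\qquad(i\in\Lambda). \tag{5}$$

Since $p\le2$, we have, with $0^0=1$,

$$|v-v'|\le2\alpha\nu_i^{-p}|t-t'|^{p-1}\qquad\text{for } v\in\partial V_i(t),\ v'\in\partial V_i(t'). \tag{6}$$

## 3 The Ky Fan metric and a lower bound

We measure errors in a lower semicontinuous seminorm $\|\cdot\|_*:\mathcal X\to[0,\infty]$. Equivalently,

$$\|h\|_*=\sup_{f\in\mathcal F}|\langle f,h\rangle|$$

for a countable set $\mathcal F\subset\mathcal X$. This includes all seminorms if $\dim\mathcal X<\infty$. On $L_2(\mathbb T^d)$ it includes the $L_r$ norms for $1\le r\le\infty$, Sobolev norms and the total variation. The associated Ky Fan distance is

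$$\rho_K(Y,Y')=\inf\{\epsilon>0:\mathbb P(\|Y-Y'\|_*>\epsilon)<\epsilon\}.$$

If $C\ge1$ and $\mathbb P(\|Y\|_*>Ct)\le C\,\mathbb P(\|Y'\|_*>t)$ for all $t>0$, then

$$\rho_K(Y,0)\le C\rho_K(Y',0),\qquad \mathbb E\|Y\|_*^r\le C^{r+1}\mathbb E\|Y'\|_*^r\quad(r>0). \tag{7}$$

A *reconstruction method* is a measurable $\mathcal X$-valued function of $y^\sigma$. It may be tailored to $A$, $\sigma$, the prior and the seminorm.

**Definition 3.1.** Let $g_\lambda$ be standard normal variables and $\varepsilon_\lambda$ random signs, all independent of each other and of $\xi$. The *oracle error* is

$$Z=\sum_\lambda\frac\sigma{a_\lambda}\bar Z_\lambda\psi_\lambda,\qquad \bar Z_\lambda=\varepsilon_\lambda\min\{|g_\lambda|,\nu_\lambda|\xi_\lambda|\}.$$

In each coefficient, $Z$ has the size of the noise or of the signal, whichever is smaller. It is a version of the keep-or-kill oracle of Donoho and Johnstone [10]. Elementary tail bounds give

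$$\mathbb P(\bar Z_\lambda>t)\ge\exp\big(-C(1+t^2+(t/\nu_\lambda)^p)\big)\qquad(t\ge0). \tag{8}$$

Together with the moments of $g_\lambda$ and $\xi_\lambda$, this yields

$$c\min\{q^{1/2},\nu_\lambda q^{1/p}\}\le\|\bar Z_\lambda\|_q\le C\min\{q^{1/2},\nu_\lambda q^{1/p}\}\qquad(q\ge1). \tag{9}$$

**Proposition 3.2.** *For every reconstruction method $\tilde x$ and all $t>0$,*

$$\mathbb P(\|Z\|_*>2\kappa t)\le2\,\mathbb P(\|\tilde x-X\|_*>t).$$

*Proof.* By monotone convergence we may assume that $\mathcal F$ is finite. The law of $\xi_\lambda$ is a Gaussian scale mixture [25], so we may write $\xi_\lambda=S_\lambda g'_\lambda$ with independent $S_\lambda>0$ and standard normal $g'_\lambda$. Let $D=\operatorname{diag}(b_\lambda S_\lambda)$. Given $S$ and $y^\sigma$, the law of $X$ is Gaussian with covariance

$$D(\mathrm{Id}+\sigma^{-2}DA^*AD)^{-1}D\ \ge\ \frac1{4\kappa^2}\operatorname{diag}\big(\min\{b_\lambda S_\lambda,\sigma/a_\lambda\}^2\big),$$

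where we used the upper bound in (3). By Anderson's inequality [6], a symmetric convex set does not lose mass when a Gaussian measure is centered or its covariance is decreased. Hence

$$\mathbb P(\|\tilde x-X\|_*>t)\ge\mathbb P(\|Z'\|_*>2\kappa t),\qquad Z'_\lambda=\min\{b_\lambda S_\lambda,\sigma/a_\lambda\}\,g'_\lambda .$$

Given $S_\lambda$, the events $\{b_\lambda S_\lambda|g'_\lambda|>s\}$ and $\{\sigma|g'_\lambda|/a_\lambda>s\}$ are both increasing in $|g'_\lambda|$, so they are positively correlated. Therefore $\mathbb P(|Z'_\lambda|>s)\ge\mathbb P(|Z_\lambda|>s)$ for all $s$. We may thus couple $Z$ and $Z'$ so that $|Z_\lambda|\le|Z'_\lambda|$, with common signs independent of the moduli. The contraction principle [19, Theorem 4.4] gives $\mathbb P(\|Z\|_*>s)\le2\,\mathbb P(\|Z'\|_*>s)$. □

## 4 A logarithmic Sobolev inequality for the error

In this section $\Lambda=\{1,\dots,n\}$. For a fixed unknown, the solution is a Lipschitz function of the noise and therefore concentrates, see e.g. [4]. This says nothing about its bias. To control the bias we need concentration with respect to the unknown as well. A Lipschitz argument is not enough for that, because $u_i$ has standard deviation of order $\nu_i$, which is unbounded.

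We begin with one coordinate. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\mathcal I=\phi\circ\Phi^{-1}$. Inequality (10) below is in the spirit of Bobkov's isoperimetric inequality [5].

**Lemma 4.1.** *Let $U=\nu\xi$, with $\xi$ distributed as in (2), and let $N$ be an independent standard normal variable. Let $K\ge1$, and let $V\in C^2(\mathbb R)$ be convex with bounded second derivative and*

$$|V'(t+s)-V'(t)|\le K\nu^{-p}|s|^{p-1}\qquad(s,t\in\mathbb R).$$

*If $\Psi\in C^1(\mathbb R)$ and $\Psi'\ge1$, then the solution $T$ of*

$$\Psi(T)+V'(U+T)=N$$

*is a $K$-Lipschitz function of a standard normal variable.*

*Proof.* Put $h(t,b)=\mathbb E\,\Phi(b+V'(U+t))$. We claim that

$$\mathcal I(h)\le\partial_bh+K\partial_th. \tag{10}$$

Fix $t,b$ and write $G=b+V'(U+t)$ and $G_0=b+V'(t)$. Then $\partial_bh=\mathbb E\phi(G)$. Integration by parts against the density of $U$ gives

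$$\partial_th=\mathbb E\big[(\Phi(G)-\Phi(G_0))\,\nu^{-p}|U|^{p-1}\operatorname{sgn}U\big].$$

Both $\Phi(G)-\Phi(G_0)$ and $G-G_0$ have the sign of $U$ or vanish. The assumption on $V'$ therefore implies

$$K\partial_th\ge\mathbb E\big[(\Phi(G)-\Phi(G_0))(G-G_0)\big].$$

The function $\Gamma(x)=\phi(x)+x\Phi(x)$ is convex with $\Gamma'=\Phi$, and $\mathcal I(h)=\min_x(\Gamma(x)-xh)$. Taking $x=G_0$ and using $\Gamma(G_0)\le\Gamma(G)-\Phi(G_0)(G-G_0)$, we get

$$\mathcal I(h)\le\mathbb E[\Gamma(G_0)-G_0\Phi(G)]\le\mathbb E\big[\phi(G)+(\Phi(G)-\Phi(G_0))(G-G_0)\big].$$

This proves (10).

The distribution function of $T$ is $F(t)=h(t,\Psi(t))$. Both partial derivatives of $h$ are nonnegative, so $F'=\partial_th+\Psi'\partial_bh\ge\mathcal I(F)/K$. Thus $(\Phi^{-1}\circ F)'\ge1/K$, and $T$ is a $K$-Lipschitz function of the standard normal variable $\Phi^{-1}(F(T))$. □

The bound is uniform in $\nu$ and in $\Psi$. This allows us to absorb the influence of all other coordinates into $\Psi$. We write $\operatorname{Ent}Y=\mathbb E\,Y\ln Y-\mathbb EY\ln\mathbb EY$ and $K=\max\{1,2\alpha\}$.

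**Theorem 4.2.** *Let $\mathrm{Id}\le Q\le\kappa^2\mathrm{Id}$ and $J\subset\Lambda$. Let $u_i=\nu_i\xi_i$ for $i\in J$, and let the other $u_i$ be deterministic. Let $\eta=\eta^0+N_J+B\zeta$, where $\eta^0$ is a deterministic vector, $B$ is a matrix, and $N_J\in\mathbb R^J$ and $\zeta$ are standard normal vectors independent of each other and of $\xi$. Then the solution of (5) satisfies*

$$\operatorname{Ent}f(e)^2\le2\big(K^2\kappa^4+\|B\|^2\big)\,\mathbb E|\nabla f(e)|^2$$

*for all bounded $f\in C^1(\mathbb R^n)$ with bounded gradient. In the model of Section 2 the inequality holds with constant $4K^2\kappa^4$.*

*Proof.* Mollifying $V_i$ preserves convexity and (6), and makes $V_i''$ bounded and continuous. By strong convexity, the solutions of the mollified problems converge pointwise to $e$. By dominated convergence we may therefore assume that the $V_i$ are as in Lemma 4.1. Then $e$ solves $Qe+\nabla V(u+e)=\eta$. Put

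$$H=\operatorname{diag}(H_i),\quad H_i=V_i''(u_i+e_i),\qquad w=(Q+H)^{-1}\nabla f(e),$$

so that $|w|\le|\nabla f(e)|$. We apply the subadditivity of entropy [18, Chapter 5] to the independent blocks $\zeta$ and $(u_i,N_i)$, $i\in J$.

The gradient of $f(e)$ with respect to $\zeta$ is $B^{T}w$. By the Gaussian logarithmic Sobolev inequality, this block contributes at most $2\|B\|^2\mathbb E|\nabla f(e)|^2$.

Now fix $i\in J$ and all variables except $(u_i,N_i)$. For $t\in\mathbb R$ let $\gamma(t)\in\mathbb R^n$ be the solution of

$$\gamma_i=t,\qquad (Q\gamma)_j+V_j'(u_j+\gamma_j)=\eta_j\quad(j\ne i).$$

By strong convexity and the implicit function theorem, $\gamma$ is a well-defined $C^1$ curve. It does not depend on $(u_i,N_i)$, and neither does $\Psi(t)=(Q\gamma(t))_i-(\eta_i-N_i)$. We have

$$e=\gamma(e_i),\qquad \Psi(e_i)+V_i'(u_i+e_i)=N_i .$$

The vector $v=\gamma'(t)$ satisfies $v_i=1$ and $(Qv)_j+V_j''(u_j+\gamma_j)v_j=0$ for $j\ne i$. Hence it minimizes

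$$\langle Qv,v\rangle+\sum_{j\ne i}V_j''(u_j+\gamma_j)v_j^2$$

subject to $v_i=1$, and the minimum is $(Qv)_i=\Psi'(t)$. It follows that $1\le\Psi'\le Q_{ii}\le\kappa^2$, and Lemma 4.1 applies.

Put $q_i=\Psi'(e_i)$. At $t=e_i$, the vector $(Q+H)v$ has $i$-th entry $q_i+H_i$ and all other entries zero. Therefore

$$(f\circ\gamma)'(e_i)=\langle w,(Q+H)v\rangle=(q_i+H_i)w_i .$$

By Lemma 4.1 and the Gaussian logarithmic Sobolev inequality, block $i$ contributes at most $2K^2\mathbb E(q_i+H_i)^2w_i^2$.

The vector $w$ is the same for all $i$. Setting $q_i=1$ for $i\notin J$, we obtain

$$\sum_i(q_i+H_i)^2w_i^2=\big|\nabla f(e)+(\operatorname{diag}(q_i)-Q)w\big|^2\le\kappa^4|\nabla f(e)|^2,$$

because $\|\operatorname{diag}(q_i)-Q\|\le\kappa^2-1$. This proves the inequality. The last assertion is the case $J=\Lambda$, $\eta^0=0$, $B=(Q-\mathrm{Id})^{1/2}$. □

## 5 Optimality of maximum a posteriori solutions

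Theorem 4.2 shows that the error is no larger than the noise. Where $\nu_i$ is small, we must also show that it is no larger than the signal.

### 5.1 Known results on product measures

Put $c_p(t)=\min\{t^2,|t|^p\}$ and $\varrho(x)=(\sum_ic_p(x_i))^{1/2}$. Since $\sqrt{c_p}$ is increasing and concave on $[0,\infty)$, the function $\varrho$ is subadditive. Let $\mathbb B_p$ denote the unit ball of $\ell_p$.

**Proposition 5.1** ([23, Theorem 2.4], see also [2, Proposition 2.15]). *Let $\xi\in\mathbb R^k$ have independent entries as in (2). If $\mathbb P(\xi\in S)\ge\frac12$, then*

$$\mathbb P\big(\xi\notin S+t^{1/2}\mathbb B_2+t^{1/p}\mathbb B_p\big)\le2e^{-t/C}\qquad(t>0),$$

*where $C$ depends only on $p$.*

We have $\varrho\le2\sqrt t$ on $t^{1/2}\mathbb B_2+t^{1/p}\mathbb B_p$. Hence every $f$ with $|f(x)-f(x')|\le\varrho(x-x')$ satisfies $\|f(\xi)-\mathbb Ef(\xi)\|_q\le C\sqrt q$ for $q\ge1$.

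**Proposition 5.2** (Latała and Tkocz [17, Corollary 3]). *Let $W_i$ be independent with mean zero and variance one. Suppose that $\|W_i\|_{q'}\le k_1\frac{q'}q\|W_i\|_q$ and $\|W_i\|_{k_2q}\ge2\|W_i\|_q$ for all $q'\ge q\ge2$. Put $W_t=\sum_i t_iW_i$ for $t$ in a set $\mathcal U\subset\ell_2$. If a process $(Y_t)_{t\in\mathcal U}$ satisfies $\|Y_s-Y_t\|_q\le\|W_s-W_t\|_q$ for all $q\ge1$ and $s,t\in\mathcal U$, then*

$$\mathbb P\Big(\sup_{s,t}(Y_s-Y_t)\ge r\Big)\le k\,\mathbb P\Big(\sup_{s,t}(W_s-W_t)\ge r/k\Big)\qquad(r\ge0),$$

*where $k$ depends only on $k_1$ and $k_2$.*

### 5.2 Linear functionals of the error

In this subsection $\Lambda=\{1,\dots,n\}$, $I=\{i:\nu_i\le1\}$ and $J=\Lambda\setminus I$. The symbol $\Delta$ denotes the difference between an unprimed and a primed quantity.

**Lemma 5.3.** *Let $e,e'$ solve (5) for $(\xi,\eta)$ and $(\xi',\eta')$, where $\xi_J=\xi'_J$. Then $|\Delta e|\le C(|\Delta\eta|+\varrho(\Delta\xi))$.*

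*Proof.* Let $v=\eta-Qe$ and $v'=\eta'-Qe'$. Monotonicity of $\partial V_i$ gives $\Delta v_i(\Delta u_i+\Delta e_i)\ge0$, so

$$-\Delta v_i\Delta e_i\le|\Delta v_i||\Delta u_i|\le|\Delta v_i||\Delta\xi_i|.$$

If the left side is positive, then $\Delta u_i+\Delta e_i$ lies between $0$ and $\Delta u_i$. By (6) we therefore also have $-\Delta v_i\Delta e_i\le2\alpha|\Delta\xi_i|^p$. We use the first bound where $|\Delta\xi_i|\le1$ and the second elsewhere. With $\varrho=\varrho(\Delta\xi)$,

$$|\Delta e|^2\le\langle Q\Delta e,\Delta e\rangle=\langle\Delta\eta-\Delta v,\Delta e\rangle\le|\Delta\eta||\Delta e|+(|\Delta\eta|+\kappa^2|\Delta e|)\varrho+2\alpha\varrho^2 .$$

The claim follows by Young's inequality. □

Consider the random point $\omega=(\xi_I,\eta_I,e)$ of $\mathbb R^I\times\mathbb R^I\times\mathbb R^n$. We equip this space with the metric

$$\operatorname{dist}(\omega,\omega')=\varrho(\Delta\xi_I)+|\Delta\eta_I|+|\Delta e|.$$

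**Lemma 5.4.** *If $f$ is 1-Lipschitz for this metric, then $\|f(\omega)-\mathbb Ef(\omega)\|_q\le C\sqrt q$ for all $q\ge1$.*

*Proof.* Write $\eta=N+(Q-\mathrm{Id})^{1/2}\zeta$ with independent standard normal vectors $N,\zeta$. Put $f_1=\mathbb E[f(\omega)\mid\xi_I,N_I,\zeta]$ and $f_2=\mathbb E[f(\omega)\mid\xi_I]$.

Given $(\xi_I,N_I,\zeta)$, the variable $f(\omega)$ is a 1-Lipschitz function of $e$, and Theorem 4.2 applies with $B=0$. Herbst's argument [18, Chapter 5] gives $\|f(\omega)-f_1\|_q\le C\sqrt q$.

By Lemma 5.3, $f_1$ changes by at most $C(\varrho(\Delta\xi_I)+|\Delta N_I|+|\Delta\zeta|)$ when its arguments change. Gaussian concentration gives $\|f_1-f_2\|_q\le C\sqrt q$, and Proposition 5.1 gives $\|f_2-\mathbb Ef_2\|_q\le C\sqrt q$. □

For $\theta\in\mathbb R^n$ and $q\ge0$ define

$$M_q(\theta)=\sup\Big\{\sum_i|\theta_i|y_i:\ y_i\ge0,\ \sum_iy_i^2+\sum_{i\in I}c_p(y_i/\nu_i)\le q\Big\}.$$

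Since $c_p(t/k)\le c_p(t)/k$ for $k\ge1$, we have $M_{kq}\le kM_q$ for such $k$.

**Lemma 5.5.** *For all $q\ge1$, $\|\langle\theta,e\rangle\|_q\le CM_q(\theta)$.*

*Proof.* Let $\pi_i=(\mathrm{Id}+\partial V_i)^{-1}$. This function is odd, nondecreasing and 1-Lipschitz. We first show that

$$\pi_i'(z)\le C\nu_i|z|^{2/p-1}\quad\text{for almost all }z. \tag{11}$$

For $p=1$, $\pi_i'$ is the indicator of $\{|z|>\alpha/\nu_i\}$, and (11) is clear. For $p>1$ and $z>0$, write $\pi_i(z)=\nu_ix$, so that $z=\nu_ix+\alpha x^{p-1}/\nu_i$. The arithmetic-geometric mean inequality gives $z\ge2\sqrt\alpha\,x^{p/2}$ and $dz/dx\ge2\sqrt{\alpha(p-1)}\,x^{p/2-1}$. These two bounds imply (11).

By (5), for $i\in I$,

$$e_i=\pi_i(z_i)-\nu_i\xi_i,\qquad z_i=\nu_i\xi_i+r_i,\qquad r_i=\eta_i-((Q-\mathrm{Id})e)_i. \tag{12}$$

Here $r_i$ and $z_i$ are functions of $\omega$. The law of $e$ is symmetric, because $e$ is an odd function of $(\xi,\eta)$. Thus $\mathbb Er_i=0$, and Lemma 5.4 gives $\mathbb E(1+|z_i|)^2\le C_0$ for $i\in I$, with $C_0=C_0(p,\kappa,\alpha)$.

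Let $\mathcal S$ be the closed set of points $\omega'$ that satisfy (12) and

$$\langle\theta,e'\rangle\le0,\qquad\sum_{i\in I}\theta_i^2\nu_i^2(1+|z_i'|)^2\le4C_0\sum_{i\in I}\theta_i^2\nu_i^2 .$$

By symmetry and Markov's inequality, $\mathbb P(\omega\in\mathcal S)\ge\frac14$. So $R=\operatorname{dist}(\omega,\mathcal S)$ vanishes with probability at least $\frac14$. Lemma 5.4 yields first $\mathbb ER\le C$ and then $\|R^2\|_q\le Cq$.

Let $\omega'\in\mathcal S$ be a point nearest to $\omega$. Then $|\Delta r|\le\kappa^2R$. The map $s\mapsto\pi_i(s+r_i)-s$ is 1-Lipschitz, and $0\le2/p-1\le1$. Hence (11) and (12) give

$$|\Delta e_i|\le\nu_i\big(|\Delta\xi_i|+C|\Delta r_i|^{2/p}\big)+C\nu_i(1+|z_i'|)|\Delta r_i|\qquad(i\in I).$$

For $i\in I$ let $y_i$ be the minimum of $|\Delta e_i|$ and the first term on the right. For $i\in J$ let $y_i=|\Delta e_i|$. Then

$$\sum_iy_i^2+\sum_{i\in I}c_p(y_i/\nu_i)\le|\Delta e|^2+2\varrho(\Delta\xi_I)^2+C|\Delta r|^2\le CR^2 .$$

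By the definition of $\mathcal S$ and the Cauchy–Schwarz inequality,

$$\langle\theta,e\rangle\le\sum_i|\theta_i||\Delta e_i|\le M_{CR^2}(\theta)+CR\Big(\sum_{i\in I}\theta_i^2\nu_i^2\Big)^{1/2}.$$

Testing the definition of $M$ with a vector proportional to $(\nu_i^2|\theta_i|)_{i\in I}$ shows that the last term is at most $CM_{2R^2}(\theta)$. Consequently $\langle\theta,e\rangle\le C(1+R^2/q)M_q(\theta)$. Taking $L_q$ norms of the positive part and using symmetry completes the proof. □

The next lemma is a variant of the moment estimate of Gluskin and Kwapień [13].

**Lemma 5.6.** *For all $q\ge1$, $\|\langle\theta,e\rangle\|_q\le C\|\langle\theta,\bar Z\rangle\|_q$.*

*Proof.* Let $s_i=\min\{1,\nu_i\}$. By (9), $\mathbb E|\bar Z_i|\ge cs_i$, so Jensen's inequality gives

$$\Big\|\sum_i\theta_is_i\varepsilon_i\Big\|_q\le C\|\langle\theta,\bar Z\rangle\|_q. \tag{13}$$

By (13), (9) and Khintchine's inequality, the $L_1$ and $L_2$ norms of $\langle\theta,\bar Z\rangle$ are comparable. We may therefore assume $q\ge2$. By Lemma 5.5 it suffices to prove $M_q(\theta)\le C\|\langle\theta,\bar Z\rangle\|_q$, and here we may assume $\theta_i\ge0$.

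Let $y$ be admissible in the definition of $M_q$, and put $E=\{i:y_i>s_i\}$. Then

$$\sum_{i\in E}\big(1+y_i^2+(y_i/\nu_i)^p\big)\le3q .$$

By (8) and symmetry, with probability at least $\frac12e^{-Cq}$ we have $\bar Z_i>y_i$ for all $i\in E$ and $\sum_{i\notin E}\theta_i\bar Z_i\ge0$. Hence $\sum_{i\in E}\theta_iy_i\le C\|\langle\theta,\bar Z\rangle\|_q$.

For $i\notin E$, the numbers $t_i=y_i/s_i$ lie in $[0,1]$ and satisfy $\sum t_i^2\le q$. The product $P=\prod_{i\notin E}(1+t_i\varepsilon_i)$ is nonnegative, with $\mathbb EP=1$ and $\mathbb EP^2\le\exp(q)$. By interpolation, $\|P\|_{q/(q-1)}\le\|P\|_2^{2/q}\le3$. Thus

$$\sum_{i\notin E}\theta_iy_i=\mathbb E\Big[P\sum_i\theta_is_i\varepsilon_i\Big]\le3\Big\|\sum_i\theta_is_i\varepsilon_i\Big\|_q,$$

and (13) finishes the proof. □

### 5.3 The main theorem

We return to a finite or countable index set.

**Theorem 5.7.** *Let $1\le p\le2$ and $\alpha>0$, and assume (1)–(3). There is $C=C(p,\kappa,\alpha)$ with the following property. For every $\sigma>0$, every lower semicontinuous seminorm $\|\cdot\|_*$, every reconstruction method $\tilde x$ and all $t>0$,*

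$$\mathbb P(\|x_\alpha-X\|_*>Ct)\le C\,\mathbb P(\|Z\|_*>t),\qquad \mathbb P(\|x_\alpha-X\|_*>Ct)\le C\,\mathbb P(\|\tilde x-X\|_*>t).$$

*In particular,*

$$\frac{\rho_K(Z,0)}{2\kappa}\le\inf_{\tilde x}\rho_K(\tilde x,X)\le\rho_K(x_\alpha,X)\le C\rho_K(Z,0),$$

*and $\mathbb E\|x_\alpha-X\|_*^r\le C^{r+1}\inf_{\tilde x}\mathbb E\|\tilde x-X\|_*^r$ for every $r>0$.*

*Proof.* Let $f\in\mathcal X$ have finitely many nonzero coefficients, and put $\theta_\lambda=\sigma f_\lambda/a_\lambda$. Then $\langle f,x_\alpha-X\rangle=\langle\theta,\hat u-u\rangle$ and $\langle f,Z\rangle=\langle\theta,\bar Z\rangle$. Lemma 5.6, Lemma 2.1 and Fatou's lemma give

$$\|\langle f,x_\alpha-X\rangle\|_q\le C_1\|\langle f,Z\rangle\|_q\qquad(q\ge1), \tag{14}$$

with $C_1=C_1(p,\kappa,\alpha)$. Truncating a general $f\in\mathcal X$ does not increase the right side, by Jensen's inequality. So (14) holds for all $f$, again by Fatou's lemma.

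By (9), the variables $W_\lambda=Z_\lambda/\|Z_\lambda\|_2$ satisfy the assumptions of Proposition 5.2 with $k_1,k_2$ depending only on $p$. We apply it to the vectors $t(f)=(f_\lambda\|Z_\lambda\|_2)_\lambda\in\ell_2$ for $f\in\mathcal F\cup(-\mathcal F)$, with $Y_{t(f)}=\langle f,x_\alpha-X\rangle/C_1$. The two suprema are $2\|x_\alpha-X\|_*/C_1$ and $2\|Z\|_*$, so the first inequality follows. The second follows from Proposition 3.2, and the remaining ones from (7). □

**Corollary 5.8.** *Under the same assumptions, the conditional mean $x^{\rm CM}=\mathbb E[X\mid y^\sigma]$ satisfies*

$$\mathbb E\|x_\alpha-x^{\rm CM}\|_*\le C\,\mathbb E\|X-x^{\rm CM}\|_*,\qquad\mathbb E\langle f,x_\alpha-X\rangle^2\le C\,\mathbb E\operatorname{Var}(\langle f,X\rangle\mid y^\sigma)\quad(f\in\mathcal X).$$

*Proof.* Take $\tilde x=x^{\rm CM}$. For the first bound use the triangle inequality, and for the second use the seminorm $|\langle f,\cdot\rangle|$. □

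On average, the mode thus lies within a constant multiple of the posterior spread from the mean, however the spread is measured. The two estimates were observed to be close for Besov priors in the experiments of [8].

**Remark 5.9.** The dependence on $\kappa$ cannot be dropped. Take $p=\alpha=\sigma=b_i=1$, $\mathcal X=\mathbb R^n$, $v=n^{-1/2}(1,\dots,1)$ and $Ah=(\ell\langle v,h\rangle,h/n)\in\mathbb R^{1+n}$. For fixed $\ell$ and $n\to\infty$, the largest modulus of an entry of $A^*y^\sigma$ tends to zero in probability. Hence $x_1=0$ with probability tending to one, and its error in the seminorm $|\langle v,\cdot\rangle|$ is of order one. The first measurement alone achieves an error of order $1/\ell$.

## 6 Convergence rates

Let $\{\psi_\lambda\}$ be an orthonormal basis of $L_2(\mathbb T^d)$ consisting of periodized, bounded, compactly supported wavelets. The number of indices on level $|\lambda|=j\ge0$ is of order $2^{jd}$. Let $\mathcal X$ be the closed span of the levels $j\le j_{\max}$, where $j_{\max}=\infty$ is allowed. We take

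$$b_\lambda=b\,2^{-\varsigma|\lambda|},\qquad a_\lambda=a\,2^{-\beta|\lambda|},\qquad\varsigma>d/2,\quad\beta\ge0.$$

This is the $B^s_p$ prior with $\varsigma=s+d(\frac12-\frac1p)$ and $s>d/p$. Put

$$\tau=\frac{\varsigma-d/2}{\varsigma+\beta},\qquad L=\ln\frac1\sigma,\qquad j_\sigma=\Big\lfloor\frac{\log_2(1/\sigma)}{\varsigma+\beta}\Big\rfloor,\qquad k=\min\{j_{\max},j_\sigma\}.$$

From now on, constants may also depend on $a,b,\varsigma,\beta,d$ and the wavelets. They do not depend on $\sigma$, $j_{\max}$ or $\dim\mathcal Y$.

**Theorem 6.1.** *Assume (1)–(3) with these weights, fix $\alpha>0$, and let $\sigma$ be sufficiently small. Then both $\rho_K(x_\alpha,X)$ and $\inf_{\tilde x}\rho_K(\tilde x,X)$ are of exact order*

*(i) $\sigma2^{k\beta}(2^{kd}+L)^{1/2}$ in the norm of $L_2$, which is of order $\sigma^\tau$ if $j_{\max}\ge j_\sigma$;*

*(ii) $\sigma^\tau L^{\tau/2+(1-\tau)/p}$ in the norm of $L_\infty$, if $j_{\max}=\infty$.*

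*Proof.* Denote the claimed rate by $r$, and note that $\sigma\le r\le C$. By Theorem 5.7 it suffices to show that $\mathbb P(\|Z\|_*>Cr)\le C\sigma$ and $\mathbb P(\|Z\|_*>cr)\ge cr$.

(i) The levels $j\le k$ of $Z$ have norm at most $C\sigma2^{k\beta}|(g_\lambda)_{|\lambda|\le k}|$. This is at most $Cr$ with probability $1-\sigma$. Higher levels occur only if $k=j_\sigma$. Their norm is at most $|(b_\lambda\xi_\lambda)_{|\lambda|>k}|$, whose mean square is at most $C2^{-k(2\varsigma-d)}$. Proposition 5.1 with $t=CL$, applied to finite sections, bounds this norm by $C2^{-k\varsigma}(2^{kd/2}+L)\le Cr$ with probability $1-C\sigma$.

On level $k$ we have $\nu_\lambda\ge c$, so $\mathbb P(|\bar Z_\lambda|>1)\ge c$ by (8). Hence $\|Z\|_{L_2}\ge c\sigma2^{k\beta}2^{kd/2}$ with probability at least $c$. This settles the case $2^{kd}\ge L$. If $2^{kd}<L$, then $r\le C\sigma^{1/2}$. For small fixed $\epsilon$, (8) shows that a single coefficient on level $k$ satisfies $|\bar Z_\lambda|>\epsilon\sqrt L$ with probability at least $c\sigma^{1/2}$, which suffices.

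(ii) We use the standard bounds

$$c\sup_j2^{jd/2}\max_{|\lambda|=j}|h_\lambda|\le\|h\|_{L_\infty}\le C\sum_j2^{jd/2}\max_{|\lambda|=j}|h_\lambda| .$$

Choose an integer $l$ with $2^{l(\varsigma+\beta)}\asymp L^{1/p-1/2}/\sigma$. Then $l\asymp L$ and

$$r\asymp\sigma2^{l(\beta+d/2)}L^{1/2}\asymp2^{-l(\varsigma-d/2)}L^{1/p}.$$

By a union bound, with probability $1-\sigma$ we have $|g_\lambda|\le C(|\lambda|+L)^{1/2}$ and $|\xi_\lambda|\le C(|\lambda|+L)^{1/p}$ for all $\lambda$. Using the first bound for $|\lambda|\le l$ and the second for $|\lambda|>l$ gives $\|Z\|_{L_\infty}\le Cr$.

On level $l$ we have $\nu_\lambda\asymp L^{1/2-1/p}$. So (8) gives $\mathbb P(|\bar Z_\lambda|>\epsilon\sqrt L)\ge c\exp(-C\epsilon^pL)\ge c2^{-ld}$ for small fixed $\epsilon$. By independence, at least one of these events occurs with probability at least $c$, and then $\|Z\|_{L_\infty}\ge cr$. □

**Remark 6.2.** The behaviour under refinement of the discretization was left open in [12, Section 7]. Part (i) determines it for the truncated prior, as long as the discretized operators satisfy (3) uniformly. For fixed $j_{\max}$ the rate is $\sigma\sqrt{\ln(1/\sigma)}$, and the logarithm disappears once the number of basis functions exceeds $\ln(1/\sigma)$. In all cases the regularization parameter $\alpha\sigma^2$ with fixed $\alpha$ is of optimal order.

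## 7 An example for $p<2$

We keep the setting of Section 6 with $j_{\max}=\infty$. Let $X^+=\sum_\lambda b_\lambda|\xi_\lambda|\psi_\lambda$, and let $x_\alpha^+$ be the minimizer of (4) for the data $AX^++\sigma\mathcal E$. Any error estimate that depends on the unknown only through the moduli of its coefficients, for instance through wavelet Besov norms, applies to $X$ and $X^+$ alike. The next result shows that no such estimate can yield Theorem 6.1.

**Proposition 7.1.** *Let $1\le p<2$, $\beta>0$, $\alpha>0$ and $\kappa>1$, and put $\tau_0=d\beta(\frac1p-\frac12)/(\varsigma+\beta)^2$. There are an operator satisfying (3) and noise levels $\sigma_k\to0$ such that, for $\sigma=\sigma_k$,*

$$\mathbb P\big(\|x^+_\alpha-X^+\|_{L_2}\ge c\,\sigma_k^{\tau-\tau_0}\big)\to1 .$$

*Proof.* We choose levels $j_1<j_1'<j_2<j_2'<\dots$, with $j_k'$ specified below, and one index $\mu_k$ on level $j_k'$. Let $n_k$ be the number of indices on level $j_k$. Let $v_k\in\ell_2$ have entries $n_k^{-1/2}$ on level $j_k$, entry $1$ at $\mu_k$, and zeros elsewhere. With $\delta=(\kappa^2-1)/2$ put

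$$Q=\mathrm{Id}+\delta\sum_kv_k\otimes v_k,\qquad Ah=Q^{1/2}(a_\lambda h_\lambda)_\lambda\in\ell_2 .$$

Then (3) holds, and the minimization decouples over the supports of the $v_k$. Let $\sigma_k=ab\,2^{-j_k(\varsigma+\beta)}$, so that $\nu_\lambda=1$ on level $j_k$.

We now drop the index $k$ and work on the support of $v$. There $u_\lambda=\nu_\lambda|\xi_\lambda|$ and $\eta=N+\sqrt\delta\,\zeta v$, with independent standard normal $N_\lambda$ and $\zeta$. With $M=\delta\langle v,e\rangle-\sqrt\delta\,\zeta$, condition (5) reads

$$e_\lambda=\pi_\lambda(u_\lambda+N_\lambda-Mv_\lambda)-u_\lambda .$$

On level $j$ all $\pi_\lambda$ equal one function $\pi$. The map $z\mapsto z-\pi(z)$ is odd and positive for $z>0$. The density of $|\xi_\lambda|+N_\lambda$ is larger at $z>0$ than at $-z$. Hence

$$\mathbb E\big[\pi(|\xi_\lambda|+N_\lambda)-|\xi_\lambda|\big]=-c_0<0.$$

Since the $\pi_\lambda$ are 1-Lipschitz and $\nu_\mu\le1$, Chebyshev's inequality gives

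$$\frac{M+\sqrt\delta\,\zeta}{\delta}=\langle v,e\rangle\le-c_0\sqrt n+2|M|+O_{\mathbb P}(1).$$

Thus, with probability tending to one, $z=u_\mu+N_\mu-M$ satisfies $|z|\ge2c_1\sqrt n$, where $c_1>0$ depends only on $p,\alpha,\kappa$.

We have $|\pi_\mu(z)|\ge|z|/2$ whenever $\nu_\mu^p\ge\alpha|z/2|^{p-2}$. We therefore take for $j'$ the largest level on which $\nu_\mu^p\ge\alpha(c_1\sqrt n)^{p-2}$. As $p<2$, this level exceeds $j$ once $j$ is large, and $2^{(j'-j)(\varsigma+\beta)}\asymp n^{1/p-1/2}$. With probability tending to one, $|e_\mu|\ge c\sqrt n$, and so

$$\|x^+_\alpha-X^+\|_{L_2}\ge\frac{\sigma}{a_\mu}|e_\mu|\ge c\,\sigma2^{j(\beta+d/2)}\,2^{(j'-j)\beta}\asymp\sigma^{\tau-\tau_0}.\qquad\square$$

If $\varsigma$ is close to $d/2$, then $\tau_0>\tau$. This happens, for example, for $d=p=\beta=1$ and $\varsigma=0.6$. For one and the same operator and parameter choice, the reconstruction of $X$ then converges at the optimal rate, while the error for $X^+$ tends to infinity along $\sigma_k$. With equal signs, the shrinkage of many coefficients adds up and is transferred to a single fine wavelet. With random signs it cancels.

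## 8 Conclusions

For an unknown drawn from a Besov prior with $1\le p\le2$, Gaussian white noise and an operator satisfying a two-sided smoothing condition, the MAP solution is as accurate as any other method up to a constant. This holds in every lower semicontinuous seminorm and at every confidence level. Its error is comparable to a series with independent coefficients, from which exact Ky Fan rates can be read off. The result concerns the joint law of unknown and noise, and Section 7 shows that the rates need not persist for other unknowns with the same coefficient moduli. We have not determined the best dependence of the constant on $\kappa$, and problems with fewer measurements than unknowns are not covered.
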